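# AN EXACT THRESHOLD FOR GETTING LOST IN MULTI-TURN CONVERSATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent work models multi-turn degradation of LLMs as closed-loop inference, in which a model gives weight $\lambda$ to its own earlier responses (Anonymous, 2026). That work proves recovery for small $\lambda$ and a persistent error gap for large $\lambda$, but its two conditions can be arbitrarily far apart. We find the exact threshold $\lambda_c$, in closed form, for any number of intents and every user whose average informativeness converges. The key step is that, for any pre-planned user, the model changes its interpretation only $O(\log T)$ times in $T$ turns. For users with constant informativeness we also settle the critical case: the gap persists if and only if $\lambda>\lambda_c$. At and just above the threshold, the error is generically of order $\lambda-\lambda_c+T^{-1/2}$, while the slowest possible critical decay with $K$ intents is $T^{-2^{1-K}}$. Finally, without convergent averages there may be no threshold at all, because stronger feedback can restore reliability.

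## 1 INTRODUCTION

LLMs solve a task less reliably when its specification arrives over several turns than when it arrives at once (Laban et al., 2026), and an early misreading can survive explicit clarification (Lin et al., 2026). Anonymous (2026) explains such failures by feedback. The model responds under its current estimate of the user's intent and later counts that response as evidence, with weight $\lambda$.

The main theorem of that work gives a non-vanishing gap between multi-turn and single-turn error when the weakest self-reinforcement exceeds the strongest user evidence. A companion theorem gives recovery when the strongest self-reinforcement is below the weakest user evidence. The two conditions meet for two intents and constant informativeness, where the equality case is left open. In general they leave a whole interval of weights undecided.

The theory of misspecified learning provides local stability tests for beliefs (Fudenberg et al., 2021; Frick et al., 2023). Local tests alone do not decide this interval, since a conversation could remain wrong by moving among wrong intents, none of which is stable. We discuss this literature in Appx. A.

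We address the problem by bounding how often the estimate can move. Our contributions are:

- **Logarithmically many revisions (Sec. 3).** For every user and every $\lambda>0$, the estimate changes $O(\log T)$ times. This order is optimal.
- **Global settling (Sec. 4).** When average informativeness converges, the estimate settles almost surely for all but finitely many $\lambda$, and we identify its possible limits.
- **Exact threshold and critical rates (Sec. 5).** We close the undecided interval, find sharp rates at the threshold, and show that a threshold need not exist for other users.
- **Limits of mitigation (Sec. 6).** Neither finite deferral nor a single recap moves the threshold.

## 2 THE CLOSED-LOOP MODEL OF CONVERSATION

**Intent inference.** We use the model of Anonymous (2026). There are $K\ge2$ intents, forming a set $\mathcal Z$, with a positive prior $\pi$ and a true intent $z^\star$. User shards $U_t\sim p_{\mathrm U,t}(\cdot\mid z^\star)$ are independent and do not react to the model. Define vectors $x_t(u),\ell(a)\in\mathbb R^{\mathcal Z}$ by
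$$x_{t,z}(u)=\log\frac{p_{\mathrm U,t}(u\mid z)}{p_{\mathrm U,t}(u\mid z^\star)},\qquad \ell_z(a)=\log\frac{p_{\mathrm A}(a\mid z)}{p_{\mathrm A}(a\mid z^\star)}.$$
For $\lambda>0$, the scores relative to the truth are
$$S_1=\log\frac{\pi}{\pi(z^\star)}+x_1(U_1),\qquad S_{t+1}=S_t+\lambda\ell(A_t)+x_{t+1}(U_{t+1}).$$
The estimate $\hat z_t$ maximizes $S_t$, with ties broken uniformly by an independent variable $\xi_t$. The response is $A_t=A_t^{\hat z_t}$, where the samples $A^z_t\sim p_{\mathrm A}(\cdot\mid z)$ are independent of one another, of the shards, and of the $\xi_t$. Let $\mathcal F_t$ be the information available just before $A_t$ is generated.

We call $S_t(w)-S_t(z)$ the *lead* of $w$ over $z$. The estimate *settles at* $w$ if $\hat z_t=w$ for all large $t$. We write $e_T(\lambda)=\mathbb P(\hat z_T\ne z^\star)$, and $e_T^{\rm single}$ for the error of the estimator that uses only the prior and $U_{1:T}$.

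**Technical assumptions.** Put
$$\kappa_t(z)=\mathrm{KL}\big(p_{\mathrm U,t}(\cdot\mid z^\star)\,\|\,p_{\mathrm U,t}(\cdot\mid z)\big),\qquad D(w,z)=\mathrm{KL}\big(p_{\mathrm A}(\cdot\mid w)\,\|\,p_{\mathrm A}(\cdot\mid z)\big).$$

**Assumption 2.1** (Informative, separated, bounded evidence)**.** We have $\underline\kappa:=\inf_{t\ge2}\min_{z\ne z^\star}\kappa_t(z)>0$ and $\underline D:=\min_{w\ne z}D(w,z)>0$. Every log-likelihood ratio between two intents, for a shard or a response, is at most $M$ in absolute value.

These are Assumps. 2.2–2.4 of Anonymous (2026), and they hold throughout. We do not need that paper's initial-ambiguity assumption.

**Definition 2.1** (Regular and steady users)**.** The user is *regular* if $t^{-1}\sum_{s=2}^t\kappa_s(z)$ has a limit $\kappa(z)$ for every $z$. The user is *steady* if $\kappa_t(z)=\kappa(z)$ for every $z$ and $t\ge2$.

Regularity imposes no rate of convergence.

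**The critical weight.** When $\hat z_{t-1}=w$, the next increment of the lead of $w$ over $z$ has conditional mean
$$\mu_t(w,z)=\kappa_t(z)-\kappa_t(w)+\lambda D(w,z).$$
For a regular user, $\mu(w,z)$ denotes the same expression with $\kappa$ in place of $\kappa_t$. Define
$$\lambda_w=\max_{z\ne w}\ \limsup_{t\to\infty}\frac{\sum_{s=2}^t(\kappa_s(w)-\kappa_s(z))}{t\,D(w,z)},\qquad \lambda_c=\min_{w\ne z^\star}\lambda_w .$$
Then $\lambda_{z^\star}<0<\lambda_c$. Call $w$ *stable* if $\lambda>\lambda_w$. For a regular user,
$$\lambda_c=\min_{w\ne z^\star}\ \max_{z\ne w}\ \frac{\kappa(w)-\kappa(z)}{D(w,z)}.\tag{1}$$

## 3 MODEL-GENERATED HISTORY LIMITS REVISION

We bound the number of revisions $N_T=\#\{2\le t\le T:\hat z_t\ne\hat z_{t-1}\}$ in two steps. First, the model's own responses rarely unseat its estimate. Second, every near-tie gives them a fixed chance of doing so.

**Self-reversals are rare.** Let $Y_t=S_t+\lambda\ell(A_t)$. Turn $t$ is a *self-reversal* if $Y_t$ has a maximizer other than $\hat z_t$. Let $J_T$ count self-reversals up to turn $T$, and put
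$$\rho=\max_{w\ne z}\int\min\{p_{\mathrm A}(a\mid w),p_{\mathrm A}(a\mid z)\}\,da\in(0,1).$$

**Proposition 3.1** (Self-reversal bound)**.** *With $b=(1+\lambda)M$,*
$$\mathbb E\big[\rho^{-J_T}\mid U_{1:T}\big]\le e^4\,(1+bT^2/\lambda)^{K-1}.$$

The proof is in Appx. C.1. It predicts the responses backwards from the final score. The backward predictor never does worse than the true forward law, and it gains a constant factor at each self-reversal. Its only extra information is the final score, which takes $O(\log T)$ bits to approximate.

**All revisions are rare.** A user shard can carry the scores across a tie without causing a self-reversal. Nevertheless, a near-tie is followed by a self-reversal within a bounded time with probability bounded below.

**Theorem 3.1** (Logarithmically many revisions)**.** *For every user and $\lambda>0$, there are $\eta,C>0$ such that $\mathbb E\,e^{\eta N_T}\le CT^{K-1}$ for all $T$. Hence, for every $r>0$,*
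$$\mathbb P\big(N_T>\eta^{-1}(K-1+r)\log T\big)\le CT^{-r}.$$

The proof is in Appx. C.2. Prop. 5.1 shows that the logarithm cannot be removed.

## 4 CLOSED-LOOP SETTLING DYNAMICS

Sec. 3 limits how often the estimate moves. We now determine where it ends.

**Lock-in.** The first result allows an arbitrary user.

**Theorem 4.1** (Lock-in on a set of intents)**.**

*(a) Let $\emptyset\ne W\subsetneq\mathcal Z$. Suppose that $\liminf_t t^{-1}\sum_{s=2}^t\min_{w\in W}\mu_s(w,z)>0$ for every $z\notin W$. Then, with positive probability, $\hat z_t\in W$ for all large $t$.*

*(b) The probability of settling at $w$ is positive if $\lambda>\lambda_w$ and zero if $\lambda<\lambda_w$.*

See proof in Appx. D.1. Taking $W=\mathcal Z\setminus\{z^\star\}$ covers the lock-in condition of Anonymous (2026).

**Global settling.** If $\mu(w,z)\le0$ and $z\ne w$, then $\kappa(z)\le\kappa(w)-\lambda\underline D$. In the averaged dynamics, an estimate is therefore replaced only by an intent that fits the user better. Rapid alternation could evade this descent, but Thm. 3.1 rules it out on enough time scales.

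**Theorem 4.2** (Settling)**.** *Suppose the user is regular and $\lambda\ne\lambda_w$ for all $w$. For every $r>0$, with probability $1-O(T^{-r})$ the estimate equals one stable intent at all turns $t\ge T$. Thus it settles almost surely, and its possible limits are exactly the stable intents.*

See proof in Appx. D.2.

## 5 THE THRESHOLD FOR PERSISTENT DEGRADATION

**Exact threshold.** We now pass from trajectories to error probabilities.

**Theorem 5.1** (Exact degradation threshold)**.** *For every user, $g(\lambda)=\lim_{T\to\infty}\big(e_T(\lambda)-e_T^{\rm single}\big)$ exists and lies in $[0,1)$.*

*(a) Let the user be regular. If $\lambda>\lambda_c$, then $g(\lambda)>0$. If $\lambda<\lambda_c$, then $e_T(\lambda)=O(T^{-r})$ for every $r$.*

*(b) Let the user be steady. Then $g(\lambda)>0$ if and only if $\lambda>\lambda_c$. For $\lambda<\lambda_c$, the error decays exponentially in $T$.*

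See proof in Appx. E.2. Since $g<1$, a persistent gap always brings persistent unreliability: the variance of the error indicator tends to $g(1-g)>0$. The additional condition in Thm. 5.2 of Anonymous (2026) is not needed for this conclusion.

**Comparison with earlier conditions.** Let $\overline\kappa=\sup_{t\ge2}\max_z\kappa_t(z)$, and let $\alpha_{\rm err}$ and $\beta$ be the minimum and maximum of $D(w,z^\star)$ over $w\ne z^\star$. Anonymous (2026) proves recovery for $\lambda<\underline\kappa/\beta$ and degradation for $\lambda>\overline\kappa/\alpha_{\rm err}$. Eq. (1) gives
$$\underline\kappa/\beta\le\lambda_c\le\overline\kappa/\alpha_{\rm err}.$$
For the first inequality, take $z=z^\star$. For the second, take a wrong $w$ with the smallest $\kappa(w)$.

Both bounds can be arbitrarily loose at once. For a steady user with $\kappa(w)=D(w,z^\star)$, the same two choices give $\lambda_c=1$. The earlier conditions leave all of $[\alpha_{\rm err}/\beta,\ \beta/\alpha_{\rm err}]$ undecided.

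**Critical behavior.** Consider a steady user. Call $w$ *critical* if $\lambda_w=\lambda_c$, and call $z$ a *rival* of $w$ if it attains the maximum defining $\lambda_w$. The critical intents *form a chain* if they can be listed as $w_1,\dots,w_k$ so that each has exactly one rival, and the rival of $w_i$ is $w_{i-1}$ for $i\ge2$. This holds with $k=1$ whenever the positive ratios in Eq. (1) are distinct, and in particular whenever $K=2$.

**Theorem 5.2** (Critical rates)**.** *Suppose the user is steady and there are $k$ critical intents. There are constants $\varepsilon_0,c,C,T_0>0$ such that, for all $\lambda\in[\lambda_c,\lambda_c+\varepsilon_0]$ and $T\ge T_0$,*
$$e_T(\lambda)\le C\big(\lambda-\lambda_c+T^{-1/2}\big)^{2^{1-k}}.\tag{2}$$
*If the critical intents form a chain, the reverse inequality holds with $c$ in place of $C$. For every $K$ there is such an instance with $k=K-1$.*

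See proof in Appx. E.3. Generically, the gap opens linearly in $\lambda-\lambda_c$ and the critical error is of order $T^{-1/2}$. This resolves the binary equality case. In a chain, a stay of length $n$ at one critical intent builds a lead that lasts about $n^2$ turns at the next, so each link halves the exponent.

**Irregular users.** Regularity cannot be dropped from Thm. 5.1, whatever formula replaces Eq. (1).

**Proposition 5.1** (No threshold in general)**.** *There are an instance with $K=3$ satisfying Assump. 2.1 and weights $\lambda_1<\lambda_2<\lambda_3$ with*
$$g(\lambda_1)>0,\qquad g(\lambda_2)=0,\qquad g(\lambda_3)>0.$$
*At $\lambda_1$, with positive probability, $N_T\ge\log_2T-O(1)$.*

See proof in Appx. E.4.

## 6 IMPLICATIONS FOR MITIGATION

**Discounting.** For a regular user, any weight below $\lambda_c$ removes the limiting gap, and no weight above $\lambda_c$ does. Eq. (1) therefore states how much model history can be retained.

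**Deferral and recap.** Ignoring finitely many initial responses, or repeating the shards once at a fixed turn, alters the scores only up to some turn $t_0$. Given the modified score $S_{t_0}$, the remainder is a conversation with prior proportional to $e^{S_{t_0}}$, an uninformative first shard, and the same limits $\kappa$. Thm. 5.1 holds for every prior. By bounded convergence, the modified protocol still has a positive limiting gap above $\lambda_c$ and none below it.

## 7 CONCLUSION

Reusing its own responses allows a model only logarithmically many changes of interpretation. For regular users, this reduces long-run reliability to a finite comparison of divergences and yields an exact threshold. At the threshold, steady users are still understood eventually, though possibly very slowly. Appx. B discusses the remaining cases.

## A RELATED WORK

**Closed-loop inference.** The model, the distinction between recovery and lock-in, and the analysis of score differences by their drifts are due to Anonymous (2026). Barzilai & Shamir (2025) study related feedback during training, for maximum likelihood with accumulating synthetic data.

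**Misspecified learning.** For steady users, our notion of stability is a weighted form of strict Berk–Nash equilibrium (Esponda & Pouzo, 2016). Fudenberg et al. (2021) show that limit actions must be uniform Berk–Nash equilibria and that uniformly strict ones attract suitable initial beliefs. Thm. 4.1 adapts this local principle to time-varying users. Frick et al. (2023) give local and global convergence criteria, and Esponda et al. (2019) describe action frequencies by a differential inclusion. Our averaging step is in the spirit of the latter work. Averaging alone is insufficient here, since wrong mixed equilibria can exist below $\lambda_c$ (Appx. B).

Wrong limits caused by double counting also appear in naive social learning (Eyster & Rabin, 2010; Gagnon-Bartsch & Rabin, 2016). Bohren (2016) obtains thresholds in a two-state herding model.

**Techniques.** Prop. 3.1 draws on two classical ideas: comparing the leader before and after an observation (Kalai & Vempala, 2005), and normalizing a likelihood chosen with hindsight (Shtarkov, 1987). Lem. C.2 is a hybrid argument. Lem. E.2 is a standard type of fluctuation estimate; see Ott & Velenik (2025, Appx. A) for a zero-drift version.

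## B DISCUSSION

**Constructing instances.** Any positive values $\kappa_t(z)$, $z\ne z^\star$, taken from a finite set can be realized by Bernoulli shards with parameter $1/2$ under $z^\star$. Given numbers $d(w,z)>0$ for $w\ne z$ and a large $Q$, let responses take values in $\mathcal Z$. Set $p_{\mathrm A}(w\mid z)=e^{-Qd(w,z)}$ for $w\ne z$, and put the remaining mass on $z$. The response $w$ dominates the divergence, so
$$D(w,z)/Q\longrightarrow d(w,z)\qquad(Q\to\infty).\tag{3}$$
For each fixed large $Q$, Assump. 2.1 holds.

**Wrong equilibria below the threshold.** Take wrong intents $v_1,v_2,w_1,w_2$ with $\kappa(v_i)=3$ and $\kappa(w_i)=1$. Let $d(v_1,v_2)=d(v_2,v_1)=d(v_i,w_i)=1$ and $d(w_i,z^\star)=1/2$, with all other entries equal to $10$. Then $Q\lambda_c\to2$, so $\lambda=1/Q$ is below the threshold.

If responses come equally often from $v_1$ and $v_2$, intent $z$ has misfit $\kappa(z)+\frac\lambda2\big(D(v_1,z)+D(v_2,z)\big)$. This tends to $3.5$ for $v_i$, to $6.5$ for $w_i$, and to $10$ for $z^\star$. By symmetry, $v_1$ and $v_2$ tie as best fits, so the mixture is a self-consistent wrong state. Thm. 5.1 nevertheless gives recovery.

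**Scope.** We do not decide the case $\lambda=\lambda_c$ for regular users who are not steady. When the critical intents do not form a chain, Thm. 5.2 gives only an upper bound. We have no exact criterion for irregular users, and reactive users are outside the model. Unlike the floor of Anonymous (2026), our lower bounds do not come with explicit constants.

## C PROOFS FOR SECTION 3

Write $\Phi(y)=\max_zy(z)$ and $\|y\|=\max_zy(z)-\min_zy(z)$. Then $\|S_{t+1}-S_t\|\le b$ and $\|S_1\|\le b_0:=\|\log\pi\|+M$. Positive constants $c,C$ may change from line to line and do not depend on time or history.

### C.1 Proof of Proposition 3.1

Let $P_\star=p_{\mathrm A}(\cdot\mid z^\star)$, so that $e^{\ell_z}$ is the density of $p_{\mathrm A}(\cdot\mid z)$ with respect to $P_\star$. Condition on all shards and tie-breaking variables. The responses $a_{1:T}$ then have density $\prod_te^{\ell_{\hat z_t}(a_t)}$ with respect to $P_\star^{\otimes T}$.

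**Step 1: A backward predictor.** Define
$$q(y,a)=\exp\frac{\Phi(y)-\Phi(y-\lambda\ell(a))}{\lambda},\qquad \psi(y)=\int q(y,a)\,P_\star(da),\qquad \bar q=q/\psi .$$
For every $v$, we have $\Phi(y-\lambda\ell(a))\ge y(v)-\lambda\ell_v(a)$. Hence
$$q(y,a)\le e^{(\Phi(y)-y(v))/\lambda}\,e^{\ell_v(a)},\tag{4}$$
with equality if $v$ maximizes $y-\lambda\ell(a)$. Taking $v$ to maximize $y$ shows that $\psi(y)\le1$.

Put $r_t=(\Phi(Y_t)-Y_t(\hat z_t))/\lambda\ge0$. The equality case gives $q(Y_t,a_t)=e^{r_t}e^{\ell_{\hat z_t}(a_t)}$. At a self-reversal, some $w\ne\hat z_t$ maximizes $Y_t$. Applying Eq. (4) to both $w$ and $\hat z_t$ then gives
$$\psi(Y_t)\le\int\min\{e^{\ell_w},e^{r_t}e^{\ell_{\hat z_t}}\}\,dP_\star\le e^{r_t}\rho .$$
Multiplying over turns,
$$\rho^{-J_T}\prod_{t=1}^Te^{\ell_{\hat z_t}(a_t)}\le\prod_{t=1}^T\bar q(Y_t,a_t).\tag{5}$$

**Step 2: Approximating the final score.** The vector $Y_T-S_1$ has $z^\star$-coordinate zero and all other coordinates in $[-bT,bT]$. So there is a set $\mathcal N$ of at most $(1+bT^2/\lambda)^{K-1}$ points that approximates every possible $Y_T$ within $\lambda/T$ in each coordinate. For $y\in\mathcal N$, define
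$$y_t=y-\sum_{s=t+1}^T\big(x_s(U_s)+\lambda\ell(a_s)\big),\qquad G_y(a_{1:T})=\prod_{t=1}^T\bar q(y_t,a_t).$$
Since $y_t$ depends only on $a_{t+1:T}$, integrating in the order $a_1,a_2,\dots,a_T$ gives $\int G_y\,dP_\star^{\otimes T}=1$.

If $y$ approximates $Y_T$, then $y_t-Y_t=y-Y_T$ for all $t$. Such a shift changes each of $\log q$ and $\log\psi$ by at most $2/T$. The right side of Eq. (5) is therefore at most $e^4\sum_{y\in\mathcal N}G_y$. Integrating completes the proof. □

### C.2 Proof of Theorem 3.1

A *script* at a stopping time $\tau$ prescribes, using only $\mathcal F_\tau$, an intent for each of the next $n$ messages (shards or responses). Under the script, these messages are drawn independently from their prescribed intents. Tie-breaking is unchanged.

**Lemma C.1** (Scripts)**.** *(a) Consider an event determined by $\mathcal F_\tau$, these messages, and tie-breaking. If it has conditional probability $p$ under the script, its true conditional probability is at least $pe^{-nM}$.*

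*(b) For each $y>0$ there are $L,c$ such that, for any $\mathcal F_\tau$-measurable intent $w$, with conditional probability at least $c$ every lead of $w$ grows by at least $y$ between turns $\tau$ and $\tau+L$.*

*Proof.* Each message contributes a density ratio of at most $e^M$, which gives (a). For (b), prescribe $w$ for all messages. The increments of each lead of $w$ are then independent and bounded, with mean at least $\lambda\underline D$. By Hoeffding's inequality, the event has scripted probability at least $1/2$ for large $L$. □

Let $\operatorname{gap}(y)$ be the difference between the two largest coordinates of $y$.

**Lemma C.2** (Near-ties cause self-reversals)**.** *There are $L$ and $c_1>0$ such that, whenever $\operatorname{gap}(S_t)\le b$, turn $t+L$ is a self-reversal with probability at least $c_1$ given $\mathcal F_t$.*

*Proof.* We couple finitely many scripts so that, with probability at least $1/2$, one of them produces a self-reversal. Let $w,w'$ be the top two intents in $S_t$, and put $H=b+2M+\log(8K)$.

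**Step 1: Shards that preserve a near-tie.** Draw two independent blocks of shards for turns $t+1,\dots,t+L$, one from $w$ and one from $w'$. For $0\le i\le L$, let $u^{(i)}$ take its first $i$ entries from the $w'$-block and the rest from the $w$-block. Let $V_i$ be $S_t$ plus the shard evidence in $u^{(i)}$.

Likelihood ratios have mean one. By Markov's inequality and a union bound, with probability at least $3/4$,
$$V_0(w)\ge\Phi(V_0)-H\quad\text{and}\quad V_L(w')\ge\Phi(V_L)-H.$$
On this event, $\operatorname{gap}(V_i)\le H$ for some $i$. Otherwise $V_0$ would have maximizer $w$ and $V_L$ would have maximizer $w'$, while $\|V_i-V_{i-1}\|\le2M\le H$ would force all the $V_i$ to have the same unique maximizer.

**Step 2: A pivotal response.** For each intent $v$, draw independent responses $a^v_1,\dots,a^v_L$ from $v$. Fix $L$ so large that, with probability at least $3/4$,
$$\lambda\sum_{s=1}^L\big(\ell_v(a_s^v)-\ell_z(a_s^v)\big)>H\qquad\text{for all }v\ne z .$$
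Suppose both events occur. Choose $i$ as in Step 1, and let $v,v'$ be the top two intents in $V_i$. Let $a^{(j)}$ take its first $j$ entries from $a^{v'}$ and the rest from $a^v$.

Use the shards $u^{(i)}$ and one common tie-breaking variable $\xi_{t+L}$. The responses $a^{(0)}$ give $\hat z_{t+L}=v$, and $a^{(L)}$ give $\hat z_{t+L}=v'$. Hence some $a^{(j-1)}$ and $a^{(j)}$ give different estimates.

**Step 3: Exchanging two responses.** Append $A_{t+L}=a_j^{v'}$ to $a^{(j-1)}$, and append $A_{t+L}=a_j^{v}$ to $a^{(j)}$. The two continuations contain the same responses in different orders. They have the same $Y_{t+L}$ but different $\hat z_{t+L}$, so at least one has a self-reversal at turn $t+L$.

For each fixed $(i,j,v,v')$ with $v\ne v'$, either continuation has the law of a script with $2L+1$ messages. There are at most $2K^2L(L+1)$ such continuations. By a union bound, one of these scripts gives a self-reversal with probability at least $1/(4K^2L(L+1))$. Apply Lem. C.1(a). □

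*Proof of Thm. 3.1.* Let $I_t=\mathbf 1\{\operatorname{gap}(S_t)\le b\}$, and let $\chi_t$ indicate a self-reversal at turn $t$. A revision at turn $t$ implies $I_t=1$. With $c_2=(1-\rho)c_1$, Lem. C.2 gives
$$\mathbb E\big[e^{c_2I_t}\rho^{\chi_{t+L}}\mid\mathcal F_t\big]\le1.$$
Let $\mathcal T$ be a residue class modulo $L+1$ in $\{1,\dots,T\}$. Since $\chi_{t+L}$ is $\mathcal F_{t+L+1}$-measurable, successive conditioning gives $\mathbb E\prod_{t\in\mathcal T}e^{c_2I_t}\rho^{\chi_{t+L}}\le1$. By Cauchy–Schwarz and Prop. 3.1,
$$\mathbb E\exp\Big(\frac{c_2}2\sum_{t\in\mathcal T}I_t\Big)\le\big(\mathbb E\,\rho^{-J_{T+L}}\big)^{1/2}\le CT^{K-1}.$$
Hölder's inequality over the $L+1$ classes proves the moment bound with $\eta=c_2/(2L+2)$. Markov's inequality gives the tail bound. □

## D PROOFS FOR SECTION 4

### D.1 Proof of Theorem 4.1

**Step 1: A restricted conversation.** Consider the conversation in which each response is generated from a uniformly chosen maximizer $w_t$ of $S_t$ *within* $W$. In both the restricted and the true conversation, $(S_t)$ is a Markov chain. The two laws of $S_n$ are equivalent by Assump. 2.1, and the transition kernels agree on
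$$O=\Big\{y:\max_{w\in W}y(w)>\max_{z\notin W}y(z)\Big\}.$$
Thus an event about $(S_t)_{t\ge n}$ that requires $S_t\in O$ for all $t\ge n$ has the same conditional probability given $S_n$ in both chains. It has positive probability in one if and only if it does in the other.

**Step 2: Part (a).** Fix $z\notin W$. In the restricted conversation, the increment of $\max_WS_t-S_t(z)$ is at least that of the lead of $w_t$ over $z$. The latter is bounded and has conditional mean $\mu_{t+1}(w_t,z)$. By the strong law for bounded martingale differences, $S_t\in O$ for all large $t$ almost surely. For some fixed $n$, the event $\{S_t\in O\ \forall t\ge n\}$ therefore has positive probability. Apply Step 1.

**Step 3: Part (b).** If $\lambda>\lambda_w$, use (a) with $W=\{w\}$. If $\lambda<\lambda_w$, some $z$ has $\liminf_tt^{-1}\sum_{s=2}^t\mu_s(w,z)<0$. Almost surely on the event of settling at $w$, the lead of $w$ over $z$ is $\sum_{s=2}^t\mu_s(w,z)+o(t)$. This is negative infinitely often, so the event is null. □

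### D.2 Proof of Theorem 4.2

Choose $h>0$ such that each stable $w$ has $\mu(w,z)\ge h$ for all $z\ne w$, and each unstable $w$ has $\mu(w,z)\le-h$ for some $z$. Put $B=\lceil1+b/h\rceil$ and $R=B^{K-1}+1$. Define
$$\mathbf m_w(z)=-\kappa(z)+\lambda D(w,z^\star)-\lambda D(w,z),\qquad E_t=S_t-\sum_{s<t}\mathbf m_{\hat z_s}.$$
Then $\mathbf m_w(w)-\mathbf m_w(z)=\mu(w,z)$. By regularity, $E_t$ is the sum of $S_1$, a martingale with bounded increments, and a deterministic $o(t)$ term. For each $\gamma>0$, Azuma's inequality gives
$$\mathbb P\big(\|E_t\|>\gamma t\text{ for some }t\ge n\big)\le Ce^{-cn}.\tag{6}$$

**Step 1: Averaged paths.** Consider a continuous path $s:[1,R]\to\mathbb R^{\mathcal Z}$ with $\|s(\tau)\|\le b\tau$ and finitely many linear pieces of positive length. Suppose each piece has a label $w$ such that its slope is $\mathbf m_w$ and $w$ maximizes $s$ throughout it. Adjacent labels are distinct.

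If label $v$ follows label $w$, the lead of $w$ over $v$ is nonnegative on the first piece and zero at its end. Hence $\mu(w,v)\le0$, so $w$ is unstable and $\kappa(v)<\kappa(w)$. Labels therefore never repeat, and only the last can be stable.

On an unstable piece $[\tau,\tau']$, some lead starts at no more than $b\tau$, falls at rate at least $h$, and stays nonnegative. Thus $\tau'\le B\tau$. There are at most $K-1$ unstable pieces, so they end by $B^{K-1}=R-1$. The last piece is therefore stable and has length at least one. At time $R$, its label leads every other intent by at least $h$.

**Step 2: Paths with few revisions.** We claim that for every $N$ there are $\gamma\in(0,h/(4R))$ and $n_0$ with the following property. If $n\ge n_0$, $\|E_t\|\le\gamma t$ on $[n,Rn]$, and there are at most $N$ revisions in $(n,Rn]$, then at turn $Rn$ a stable intent leads all others by at least $hn/2$.

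Otherwise there is a sequence of counterexamples with $\gamma\to0$ and $n\to\infty$. Pass to a subsequence along which the list of successive estimates is fixed, while $S_n/n$ and the revision times divided by $n$ converge. Then $S_{\lfloor n\tau\rfloor}/n$ converges uniformly on $[1,R]$. After deleting pieces of zero length and merging adjacent equal labels, the limit is a path as in Step 1. The conclusion of Step 1 gives a contradiction.

If in addition $\|E_t\|\le\gamma t$ for all $t\ge n$, the stable intent leads forever. Indeed, by induction on $t\ge Rn$, each of its leads is at least
$$hn/2+h(t-Rn)-2\gamma t\ge\big(h/(2R)-2\gamma\big)t>0.$$

**Step 3: Finding a scale with few revisions.** Let $n_j=R^j\lceil\sqrt T\rceil$. For large $T$, at least $\log T/(3\log R)$ of the intervals $(n_j,n_{j+1}]$ lie in $[1,T]$. By Thm. 3.1, with probability $1-O(T^{-r})$ one of them contains at most
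$$N=\lceil3\eta^{-1}(K-1+r)\log R\rceil$$
revisions. This $N$ does not depend on $T$. Step 2 and Eq. (6) with $n=\lceil\sqrt T\rceil$ prove the probability bound. Thm. 4.1(b) shows that every stable intent occurs as a limit with positive probability. □

## E PROOFS FOR SECTION 5

### E.1 Two lemmas

For $W\subsetneq\mathcal Z$, let $X_W$ count the turns at which the estimate is in $W$ and after which it leaves $W$ at some time.

**Lemma E.1** (Uniform traps)**.** *If $\mu_t(w,z)\ge h>0$ for all $w\in W$, $z\notin W$ and $t\ge2$, then $\mathbb P(X_W\ge n)\le Ce^{-cn}$. For fixed $h$, the constants are uniform over $\lambda$ in compact subsets of $(0,\infty)$.*

*Proof.* Suppose that, from a stopping time, the estimate stays in $W$ for exactly $n$ turns and then equals $z\notin W$. Over this period, $\Phi(S_t)-S_t(z)$ starts nonnegative and ends at zero. Its increments dominate those of the lead of $\hat z_t$ over $z$, whose conditional means sum to at least $hn$. By Azuma's inequality and a union bound over $z$, this has conditional probability at most $Ke^{-h^2n/(8b^2)}$.

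Choose $y>0$ so that these bounds sum to at most $1/2$ over $n\ge y/b$. Once an intent in $W$ leads all others by $y$, leaving $W$ takes at least $y/b$ turns. So with probability at least $1/2$ the estimate never leaves. Take $L$ from Lem. C.1(b) for this $y$.

Let $\tau_1$ be the first turn in $W$, let $\tau_i'$ be the first turn at or after $\tau_i+L$ outside $W$, and let $\tau_{i+1}$ be the next turn in $W$. On $\{\tau_i<\infty\}$, we have shown that
$$\mathbb P(\tau_i'=\infty\mid\mathcal F_{\tau_i})\ge c_0>0,\qquad \mathbb P(\tau_i'-\tau_i=L+n\mid\mathcal F_{\tau_i})\le Ke^{-cn}.$$
For a small fixed $\theta>0$, it follows that
$$\mathbb E\big[e^{\theta(\tau_i'-\tau_i)}\mathbf 1\{\tau_i'<\infty\}\mid\mathcal F_{\tau_i}\big]\le1-c_0/2.$$
Almost surely only finitely many $\tau_i'$ are finite, and $X_W\le L+\sum_{i:\tau_i'<\infty}(\tau_i'-\tau_i)$. Summing over their number gives $\mathbb Ee^{\theta X_W}\le e^{\theta L}\sum_{j\ge0}(1-c_0/2)^j<\infty$. □

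**Lemma E.2** (Survival with small drift)**.** *Let $(Z_s)$ be adapted, with $Z_0=0$. Suppose its increments are bounded by $b$, with constant conditional mean $m\ge0$ and conditional variance at least $v_0>0$. For $y,n\ge1$, put $\tau=\inf\{s:Z_s\le-y\}$ and $\delta=m+n^{-1/2}$. Then*
$$c\min\{1,y\delta\}\le\mathbb P(\tau>n)\le\frac{\mathbb E[\tau\wedge n]}n\le Cy\delta,$$
*where $c,C$ depend only on $b$ and $v_0$.*

*Proof.* For the upper bound, put $H=v_0/(8\delta)$. If $H<y+b$, then $y\delta$ is bounded below and the claim is trivial. Otherwise let $V_s=y+b+Z_s$ and $\theta=n\wedge\tau\wedge\inf\{s:V_s\ge H\}$. Up to $\theta$, we have $V_s\in[0,2H]$, so $V_s-V_s^2/(4H)\ge V_s/2$. Before $\theta$, the process $V_s-V_s^2/(4H)$ has drift at most $m-v_0/(4H)\le-\delta$. Optional stopping gives
$$\tfrac H2\,\mathbb P(V_\theta\ge H)+\delta\,\mathbb E\theta\le y+b.$$
Now use $\mathbb E[\tau\wedge n]\le\mathbb E\theta+n\mathbb P(V_\theta\ge H)$ and $1/\delta\le n\delta$.

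For the lower bound, $e^{-2mZ_s/b^2}$ is a supermartingale by Hoeffding's lemma. Hence $\mathbb P(\tau=\infty)\ge1-e^{-2my/b^2}\ge c\min\{1,ym\}$.

Next, let $\tau'\le\tau$ be the corresponding passage time of the martingale $Z'_s=Z_s-ms$. Optional stopping gives $y\le\mathbb E[(y+Z'_{\tau'\wedge n})\mathbf 1\{\tau'>n\}]$. By Cauchy–Schwarz and the upper bound with zero drift,
$$y^2\le\mathbb P(\tau'>n)\big(y^2+b^2\,\mathbb E[\tau'\wedge n]\big)\le\mathbb P(\tau>n)\big(y^2+Cy\sqrt n\big).$$
The two lower bounds together prove the claim. □

For a steady user, the increments of a lead of $w$ under responses from $w$ satisfy the variance condition. The response term is independent of the shard term, and the log-likelihood ratio of two distinct equivalent laws is not constant.

### E.2 Proof of Theorem 5.1

Hoeffding's inequality gives $e_T^{\rm single}\le Ce^{-cT}$. By Lem. E.1 with $W=\{z^\star\}$, almost surely the estimate is either eventually correct or eventually wrong. Thus $g(\lambda)$ exists and equals the probability of being eventually wrong. Thm. 4.1(b) gives $g(\lambda)<1$ for all $\lambda$, and $g(\lambda)>0$ for $\lambda>\lambda_c$. If the user is regular and $\lambda<\lambda_c$, only $z^\star$ is stable, and Thm. 4.2 completes (a).

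For (b), we prove exponential decay below $\lambda_c$ together with Eq. (2), which gives $g(\lambda_c)=0$. Fix $\varepsilon_0\in(0,1]$ such that every noncritical wrong intent has $\lambda_w>\lambda_c+2\varepsilon_0$. Either $\lambda<\lambda_c$ is fixed, or $\varepsilon:=\lambda-\lambda_c\in[0,\varepsilon_0]$. In the second case, put $\delta_n=\varepsilon+n^{-1/2}$; all constants below are uniform in $\varepsilon$.

Say that a variable $\Lambda\in[0,\infty]$ has *exponential type* if $\mathbb P(\Lambda\ge n)\le Ce^{-cn}$, and *type* $\alpha\in(0,1]$ if $\mathbb P(\Lambda\ge n)\le C\delta_n^\alpha$. Each type is preserved under finite sums and multiplication by constants. Exponential type implies every type $\alpha$.

**Step 1: Ordering the intents.** List the intents as $z_1=z^\star,z_2,\dots,z_K$ with $\kappa$ nondecreasing. Each $W_j=\{z_1,\dots,z_j\}$ with $j<K$ satisfies Lem. E.1 with $h=\lambda\underline D$. So $X=\sum_{j<K}X_{W_j}$ has exponential type.

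Let $\sigma_j=\sup\{t:\hat z_t\notin W_{j-1}\}$, with $\sup\emptyset=0$. Then $\sigma_{K+1}=0$ and $e_T(\lambda)\le\mathbb P(\sigma_2\ge T)$.

Fix $j\ge2$, put $w=z_j$, and let $\nu$ be the total number of turns with estimate $w$. Any other turn up to $\sigma_j$ is either at most $\sigma_{j+1}$ or counted by $X_{W_{j-1}}$. There are at most $\sigma_{j+1}+X$ such turns, so
$$\sigma_j\le\nu+\sigma_{j+1}+X.\tag{7}$$

**Step 2: An embedded walk.** Fix a rival $z$ of $w$, and let $t_1<t_2<\cdots$ be the turns with estimate $w$. Let $Z_n$ be the sum of the increments of the lead of $w$ over $z$ from $t_i$ to $t_i+1$, for $i\le n$. When $t_i=\infty$, use an independent dummy increment with the same mean and the same size and variance bounds.

Let $\mathcal G_n$ be generated by $\mathcal F_{t_{n+1}}$ and the first $n$ dummies. Then $Z$ is adapted, its increments have conditional mean $m=(\lambda-\lambda_w)D(w,z)$, and $\{\nu>n\}\in\mathcal G_n$. The lead is nonnegative at every visit to $w$. By the count in Step 1,
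$$Z_n\ge-\Lambda\quad\text{for all }n<\nu,\qquad\text{where }\Lambda=b_0+b(\sigma_{j+1}+X).\tag{8}$$

**Step 3: Negative drift.** Suppose $\lambda<\lambda_c$ or $w$ is noncritical. Then $m\le-h'$ for a constant $h'>0$. Eq. (8) and Azuma's inequality give
$$\mathbb P(\nu>n)\le\mathbb P(\Lambda\ge h'n/2)+e^{-cn}.$$
By Eq. (7), $\sigma_j$ inherits the type of $\sigma_{j+1}$. For $\lambda<\lambda_c$, downward induction on $j$ proves exponential decay.

**Step 4: Critical intents.** Now let $m=\varepsilon D(w,z)$, and put $\tau_i=\inf\{n\ge0:Z_n\le-i\}$. For an integer $y\ge1$, Eq. (8) shows that $\tau_y\ge\nu$ on $\{\Lambda<y\}$. On that event,
$$\nu\wedge n\le\sum_{i=0}^{y-1}\mathbf 1\{\tau_i<\nu\}\,\big((\tau_{i+1}-\tau_i)\wedge n\big).$$
The event $\{\tau_i<\nu\}$ belongs to $\mathcal G_{\tau_i}$ and implies $\Lambda\ge i$. Moreover, $\tau_{i+1}-\tau_i$ is at most the time the walk needs to fall by one after $\tau_i$. Lem. E.2 and Markov's inequality yield
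$$\mathbb P(\nu\ge n)\le\mathbb P(\Lambda\ge y)+C\delta_n\sum_{i=0}^{y-1}\mathbb P(\Lambda\ge i).$$
If $\Lambda$ has exponential type, letting $y\to\infty$ shows that $\nu$ has type $1$.

If $\Lambda$ has type $\alpha$, take $y=\lceil1/\delta_n\rceil$. Then $\varepsilon\le3/y$, so $\delta_i\le4i^{-1/2}$ for $1\le i\le y$. The bound becomes
$$\mathbb P(\nu\ge n)\le Cy^{-\alpha/2}+C\delta_ny^{1-\alpha/2}\le C\delta_n^{\alpha/2}.$$
In the downward induction, the first critical intent therefore gives type $1$, and each later one halves the type. Thus $\sigma_2$ has type $2^{1-k}$, which is Eq. (2). □

### E.3 Proof of Theorem 5.2

The upper bound was proved in Appx. E.2. For the lower bound, let $w_1,\dots,w_k$ form a chain, and let $w_0$ be the rival of $w_1$. There is $h\in(0,b]$ such that $\mu(w_i,z)\ge h$ for all $z\notin\{w_i,w_{i-1}\}$ and all $\lambda\ge\lambda_c$.

**Step 1: Holding off all competitors.** Fix $i$ and condition on the history at a stopping time. Let $Z_s(z)$ be the change in the lead of $w_i$ over $z$ after $s$ further turns, computed with the responses $A_t^{w_i}$. For $y,n\ge1$, put $p=\min\{1,y\delta_n\}$ and
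$$\mathcal A=\{Z_s(w_{i-1})>-y\ \text{ for all }s\le n\}.$$
Lem. E.2 gives $\mathbb P(\mathcal A)\ge cp$.

Let $\mathcal B_s$ be the event that $Z_s(z)\le hs/2-y_0$ for some $z\notin\{w_i,w_{i-1}\}$, where $y_0>0$ is a constant. It is empty for $s<y_0/(2b)$, and $\mathbb P(\mathcal B_s)\le Ke^{-cs}$.

Given the first $s\ge1$ steps, $\mathcal A$ has probability at most $Csp$. For $s\le n/2$, this follows from Lem. E.2 with barrier $y+bs$ and horizon $n-s$. For $s>n/2$, it holds because $sp\ge1/2$. Hence
$$\mathbb P\Big(\mathcal A\cap\bigcup_s\mathcal B_s\Big)\le Cp\sum_{s\ge y_0/(2b)}se^{-cs}.$$
We can therefore fix $y_0$, independently of $y$, $n$ and $\varepsilon$, so that $\mathbb P(\mathcal A\setminus\bigcup_s\mathcal B_s)\ge cp$.

**Step 2: Passing along one link.** Say that the conversation is in *position* $(i,y)$ if $w_i$ leads $w_{i-1}$ by at least $y$ and every other intent by at least $y_0$. From this position, Step 1 shows that with probability at least $cp$ one of the following occurs:

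- The estimate stays at $w_i$ forever.
- It first changes after more than $n$ turns, to $w_{i-1}$, which then leads every intent outside $\{w_i,w_{i-1}\}$ by at least $hn/2$.

The second event is determined at the time of the change. When it occurs and $i\ge2$, apply Lem. C.1(b) at that time, with intent $w_{i-1}$ and gain $y_0$. With probability bounded below, the conversation is in position $(i-1,hn/2)$ after $L$ more turns. If $hn/2>bL$, the estimate stays wrong meanwhile.

**Step 3: Traversing the chain.** By Lem. C.1(b), position $(k,1)$ is reached at a fixed turn $T_0$ with probability bounded below. If $k=1$, Step 2 with $n=T$ gives $e_T(\lambda)\ge c\delta_T$ for $T\ge T_0$.

For $k\ge2$, use horizon $n_i$ at $w_i$, where
$$n_k=\big\lceil C_0\,\delta_T^{-2^{2-k}}\big\rceil,\qquad n_i=n_{i+1}^2\ \ (2\le i<k),\qquad n_1=T.$$
Since $\delta_T\le2$, a large constant $C_0$ ensures $hn_k/2>\max\{1,bL\}$.

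The stage at $w_k$ succeeds with probability at least $cn_k^{-1/2}\ge c\delta_T^{2^{1-k}}$. Each later stage starts with $y=hn_{i+1}/2$ and has $y\delta_{n_i}\ge c$; for $i=1$, this uses $n_2\ge1/\delta_T$. So each later stage succeeds with probability bounded below. If all stages succeed, or one ends in a permanent stay, the estimate is wrong at turn $T$. This proves the lower bound.

**Step 4: A chain of length $K-1$.** Let $\mathcal Z=\{0,\dots,K-1\}$ and $z^\star=0$. Take $p_{\mathrm A}(\cdot\mid i)=\mathrm{Bernoulli}(\theta_i)$ with $0<\theta_0<\dots<\theta_{K-1}<1$. For $i>j>l$,
$$D(i,l)-D(i,j)-D(j,l)=(\theta_i-\theta_j)\log\frac{\theta_j(1-\theta_l)}{\theta_l(1-\theta_j)}>0.$$
Choose a steady user with $\kappa(i)=\sum_{j=1}^iD(j,j-1)$, as in Appx. B. Then $\kappa(i)-\kappa(l)\le D(i,l)$ for $l\ne i$, with equality exactly when $l=i-1$. Thus $\lambda_c=1$, and all $K-1$ wrong intents form a chain. □

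### E.4 Proof of Proposition 5.1

Let $\mathcal Z=\{z^\star,v,w\}$ and $f_t=(-1)^{\lfloor\log_2t\rfloor}$. Set $\kappa_t(v)=(3-f_t)/2$ and $\kappa_t(w)=(3+f_t)/2$. Use the construction in Eq. (3) with
$$d(v,w)=d(w,z^\star)=0.01,\quad d(w,v)=0.1,\quad d(v,z^\star)=100,\quad d(z^\star,\cdot)=1.$$
Put $\lambda_1=1/Q$ and $\lambda_2=20/Q$, with $Q$ large enough for the strict inequalities below.

The partial sums $F_t=\sum_{s\le t}f_s$ satisfy $F_{2^j}=(-1)^{j+1}2^j/3+O(1)$. For large odd $j$, it follows that $F_t\ge t/5$ on $[2^j,1.1\cdot2^j]$. The union of these intervals has lower density at least $1/44$.

**Degradation at $\lambda_1$.** Consider the conversation restricted to $W=\{v,w\}$, as in Appx. D.1. Whichever intent generates the response, the drift of $S_t(v)-S_t(w)$ is within $0.11$ of $f_t$. Almost surely, for all large $t$,
$$|S_t(v)-S_t(w)-F_t|\le0.15\,t.\tag{9}$$
So $v$ generates the response on a set of turns of lower density at least $1/44$. We have $\mu_t(w,z^\star)\ge-2$ and $\mu_t(v,z^\star)\ge-2+\lambda_1D(v,z^\star)$. Therefore, almost surely,
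$$\liminf_t\frac{\max_WS_t-S_t(z^\star)}t\ge\frac{\lambda_1D(v,z^\star)}{44}-2>0.$$
By Step 1 of Appx. D.1, with positive probability the true conversation is eventually wrong and eventually satisfies Eq. (9). On that event, $\hat z_{2^j}$ alternates between $v$ and $w$ for large $j$. Hence $g(\lambda_1)>0$ and $N_T\ge\log_2T-O(1)$.

**Recovery at $\lambda_2$.** Now $\mu_t(w,v)\ge\lambda_2D(w,v)-1>1/2$ and $\mu_t(z^\star,v)\ge1$. Lem. E.1 applies to both $\{z^\star,w\}$ and $\{z^\star\}$, so the estimate settles almost surely. Moreover,
$$\lambda_v\ge\frac1{3D(v,w)}>\lambda_2,\qquad\lambda_w\ge\frac1{D(w,z^\star)}>\lambda_2.$$
By Thm. 4.1(b), the estimate settles at $z^\star$ almost surely, and $g(\lambda_2)=0$.

**Degradation at $\lambda_3$.** The last display gives $\lambda_c>\lambda_2$. By Thm. 4.1(b), every $\lambda_3>\lambda_c$ has $g(\lambda_3)>0$. □
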